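# Controller confidentiality at steady state: a symmetry principle and a sharp three-parameter limit for analytic loops with one actuator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that compensates for unknown plant parameters stores information about them in its steady state. We ask how much of this state can be kept from an adversary who reads and overwrites the sensors but does not see the actuators. The setting is local and noise free. The loop is real analytic and rests at a generic member of a family of equilibria. The linearised plant has no pole at the origin and has a dc gain of full column rank. The controller is minimal and has a transfer matrix of full row rank.

We prove that parameter changes which no attack can detect must act on the plant's static characteristic through a finite-dimensional Lie group. With one actuator, no such controller, whatever its order, can keep more than three coordinates of its steady state confidential. One probe of arbitrarily small amplitude and duration discloses the others. Conversely, for square, stabilisable and detectable plants whose actuator uncertainty is a transitive Lie group, we construct a locally stabilising regulator that hides the whole group. The value three is attained, and with two actuators there is no bound.

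## I. Introduction

Many sensor attacks evade detection by using the internal state of the controller, so it matters whether this state can be kept confidential. For discrete-time linear loops with Gaussian noise, Umsonst and Sandberg [1] showed that an eavesdropper recovers it asymptotically if and only if the controller has no pole outside the unit circle. Chong [2] considered nonlinear loops, where a state that is invisible in closed loop can become visible once the adversary overwrites the sensors with a probing signal. The attack in [2] builds on the time-sharing scheme of [3] and assumes that some probe makes the loop observable. Which loops resist every probe, and how to design them, was left open.

We take the designer's side of this question. A loop that converges to a known equilibrium has no lasting secret. The lasting secret is *where* the loop settles: the values of its integrators and parameter estimates, and the loads and gains that they encode. An adaptive controller can have any number of such states without any of them showing in the regulated output. It is natural to expect that a sufficiently elaborate controller could protect all of them.

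This expectation is false. Consider analytic loops at generic equilibria, with a plant whose static characteristic is regular and a minimal controller whose feedback is active to first order (Assumptions 1 and 2). We prove the following local results.

1. **Confidentiality forces symmetry.** Parameter changes that escape every probe act on the static characteristic through a Lie group of actuator transformations. Its dimension is at most the order of the controller.
2. **One actuator hides at most three coordinates.** The bound does not depend on the orders of the plant and controller or on the number of sensors. A stored key of dimension $n_k$ raises it to exactly $n_k+3$. If the plant is linear, no keyless controller, linear or not, hides a change in a pole or a zero.
3. **Symmetry gives a defence.** For square, stabilisable and detectable plants, any transitive Lie group of actuator transformations can be hidden completely by a regulator. This attains three with one actuator, and any number with two.

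The closest mathematical work comes from systems biology. Shoval, Alon and Sontag [4] proved that a minimal analytic system responds invariantly to a *given* set of static input transformations exactly when it is equivariant. Sontag [6] and Villaverde and Banga [7] related dynamical compensation [5] to the unidentifiability of a *given* model. In security, Lie groups have been used as a design tool [8] or as a modelling assumption [9]. Here no transformation is given, the parameters enter the plant dynamics arbitrarily, and the conclusion ranges over all controllers. To our knowledge, neither the necessity of the group nor the universal bound was known.

Several ideas are borrowed. The number three comes from Lie's classification of group actions on the line. Growing exponentials are standard test signals in Volterra theory [10]. The order-raising argument in Section VI-B is in the spirit of Bäcklund's theorem [11], and a related scarcity of symmetries for single-input systems appears in [12]. Our probe is a local form of Sussmann's universal input [13]. Our regulator combines invariant design [14] with low-gain integral action [15].

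Sections II and III contain the preliminaries and the problem. Section IV constructs the defence. Section V gives the attack and the tools for arbitrary uncertainty, and Section VI proves the main result. Section VII concludes, and the remaining proofs are in the Appendix.

## II. Preliminaries

Analytic means real analytic. We write $\partial_x f$ for a Jacobian and $\mathbb R[[z]]$ for formal power series. We use three known results.

**(K1)** (Nagano [16].) Given a family of analytic vector fields, through each point $q$ passes a connected immersed analytic manifold, its *orbit*, whose tangent spaces are the values of the Lie algebra generated by the family. Consequently, an analytic function vanishes on the orbit near $q$ if it vanishes at $q$ together with all its iterated Lie derivatives along the family.

**(K2)** (Lie; see [17, Ch. 2].) A finite-dimensional Lie algebra of analytic vector fields on an interval has dimension at most three. Near any point where one of its elements is nonzero, there is an analytic coordinate $s$ in which it lies in $\operatorname{span}\{\partial_s,s\partial_s,s^2\partial_s\}$. Its flows are then Möbius maps of $s$.

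**(K3)** (See [18].) Let an analytic system in $\mathbb R^n$ have a $k$-dimensional manifold of equilibria through $q$. Suppose its linearisation at $q$ has $n-k$ eigenvalues with negative real part. Then $q$ is Lyapunov stable, and nearby solutions converge exponentially to points of that manifold.

## III. Motivation and problem formulation

### A. Plant and controller models

We consider

$$\Sigma_p:\quad \dot x_p=f_p(x_p,u,\theta),\qquad y=h(x_p,\theta)+a,\tag{1}$$

$$\Sigma_c:\quad \dot x_c=f_c(x_c,y),\qquad u=\kappa(x_c,y).\tag{2}$$

Here $x_p\in\mathbb R^{n_p}$, $x_c\in\mathbb R^{n_c}$, $u\in\mathbb R^m$, $y\in\mathbb R^{n_y}$, and $a$ is the attack signal. All maps are analytic on products of connected open sets. The constant $\theta\in\Theta\subset\mathbb R^{n_\theta}$ is called the *scenario*.

When the attack begins, the loop rests at an equilibrium $\bar x(\theta)=(\bar x_p(\theta),\bar x_c(\theta))$ that is analytic in $\theta$. The corresponding input and output are $\bar u(\theta)$ and $\bar y(\theta)$. Some components of $\theta$ may serve only to label a continuum of equilibria.

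**Assumption 1 (Plant).** At each rest point, $A=\partial_{x_p}f_p$ is invertible. There are $m$ sensors, denoted by $h^\circ$, for which the linearised transfer matrix $W_p(s)$ from $u$ to $h^\circ$ is invertible at $s=0$. □

The plant may be unstable or non-minimum phase. Let $\pi(u,\theta)$ be the local solution of $f_p(\pi,u,\theta)=0$. The *static characteristic* is

$$p(u,\theta)=h^\circ(\pi(u,\theta),\theta),$$

and $\partial_up=W_p(0)$ is invertible.

**Assumption 2 (Controller).** The following hold at each $\bar x_c(\theta)$.

1. The Lie algebra generated by the fields $f_c(\cdot,v)$, for constant $v$, has rank $n_c$.
2. The differentials of the functions $\kappa_i(\cdot,v)$ and of their iterated Lie derivatives along these fields have rank $n_c$.
3. The linearised transfer matrix $W_c(s)$ has normal rank $m$. □

The first two items are the usual rank conditions for minimality [19]. By analyticity, they are unchanged if $v$ is restricted to a nonempty open set. Item 2 excludes states that never affect the actuator, which would be trivially secret. Item 1 excludes stored keys, which we add in Corollary 1. For $m=1$, item 3 says only that $W_c\not\equiv0$.

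### B. Adversary model and objectives

**Assumption 3 (Adversary).** The adversary knows $f_p,h,f_c,\kappa$ and the map $\bar x(\cdot)$. It reads $h(x_p,\theta)$ and chooses $a$. It does not know $\theta$ and does not see $u$. □

The adversary can therefore impose any probe $y=v$. With $x=(x_p,x_c)$, it observes the sensors of

$$\dot x=f(x,v,\theta):=\begin{pmatrix}f_p(x_p,\kappa(x_c,v),\theta)\\ f_c(x_c,v)\end{pmatrix},\qquad x(0)=\bar x(\theta).\tag{3}$$

It has two objectives.

**Objective 1 (Estimation).** Locate $\bar x_c(\theta)$ in a set of the smallest possible dimension. □

**Objective 2 (Stealth).** Keep the duration of the probe, the signal $a$ and the deviation $x-\bar x(\theta)$ during the probe below a prescribed tolerance. □

Let $L_v$ denote the Lie derivative along $f(\cdot,v,\theta)$ for constant $v$. Let $\mathcal O$ be the set of functions

$$\phi(\theta)=(L_{v_1}\cdots L_{v_l}h_i)(\bar x(\theta),\theta),\qquad l\ge0 .$$

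These are the Taylor coefficients, with respect to the durations, of the responses to piecewise constant probes.

**Definition 1.** The space of *hidden directions* and the *secret dimension* are

$$\mathcal D(\theta)=\bigcap_{\phi\in\mathcal O}\ker\partial_\theta\phi(\theta),\qquad n_s(\theta)=\dim\big(\partial_\theta\bar x_c(\theta)\,\mathcal D(\theta)\big).\qquad\square$$

On the open dense set where its dimension is least, $\mathcal D$ is tangent to a foliation. The *leaves* are locally the common level sets of $\mathcal O$. In particular, $\bar y$ is constant on each leaf.

Two scenarios on one leaf give the same response to every piecewise constant probe, by analyticity. By approximation, the same is true for every bounded measurable probe, as long as both solutions exist. An adversary who chooses the probe from past readings therefore acts identically in both scenarios. The operator's aim is to make $n_s$ large.

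## IV. The plant uncertainty is a symmetry

We first identify a case in which the operator succeeds. Let $G$ be a local Lie group of dimension $n_g$ acting analytically near $\bar\nu\in\mathbb R^m$. Assume that its generators $Z_1,\dots,Z_{n_g}$ are linearly independent as vector fields. Assume also that the action is *transitive*, meaning that $\Xi=[Z_1(\bar\nu)\ \cdots\ Z_{n_g}(\bar\nu)]$ has rank $m$. Consider

$$\dot x_p=f_0(x_p,\,g^{-1}\!\cdot u),\qquad y=h(x_p)+a,\qquad \theta=g\in G,\tag{4}$$

where $f_0(\bar x_p,\bar\nu)=0$ and $\bar y=h(\bar x_p)$.

**Proposition 1.** Let $n_y=m$. Suppose that the linearisation of $(f_0,h)$ is stabilisable and detectable and satisfies Assumption 1. Then there is a controller satisfying Assumption 2, with state $(\zeta,\gamma)$ and $\gamma\in G$, such that the following hold for all $g$ near the identity.

1. The equilibrium $(x_p,\zeta,\gamma)=(\bar x_p,0,g)$ is Lyapunov stable. Nearby unattacked solutions converge exponentially to equilibria with $y=\bar y$.
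2. From this equilibrium, the response to any attack is independent of $g$. Hence $n_s=n_g$. □

With $e=y-\bar y$, the controller has the form

$$\dot\zeta=A_\zeta\zeta+B_\zeta e,\qquad \nu=\bar\nu+C_\zeta\zeta+\mu e,\qquad u=\gamma\cdot\nu,\qquad \dot\gamma=\gamma\,\Omega(\zeta,e),\tag{5}$$

where $\Omega$ takes values in the Lie algebra of $G$. The essential feature is that $\Omega$ does not depend on $\gamma$. The mismatch $E=g^{-1}\gamma$ then satisfies $\dot E=E\Omega$, and the plant receives $E\cdot\nu$. Thus $g$ disappears from the equations for $(x_p,\zeta,E)$. The gains are chosen in the Appendix.

**Remark 1.** For $m=1$, the Möbius group $u\mapsto(c_1u+c_2)/(c_3u+1)$ gives $n_s=3$. For $m=2$, take the group

$$(u_1,u_2)\mapsto(u_1+c,\ u_2+q(u_1)),\qquad \deg q\le M,$$

where $q$ is a polynomial. It gives $n_s=M+2$ for every $M$. □

**Remark 2.** At a constant set-point, (5) corrects only $m$ combinations of the mismatch. Concealment does not require exact calibration: from any initial state, $(g,\gamma)$ and $(g'g,g'\gamma)$ produce the same sensor signals. □

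## V. The plant uncertainty is arbitrary

We return to the general plant (1). The adversary can always obtain everything that is not hidden.

**Proposition 2.** Let $\dim\mathcal D$ and $n_s$ be constant near $\theta_0$, and let $\epsilon>0$. There are a neighbourhood $U$ of $\theta_0$, a piecewise constant probe on $[0,t^*]$ with $t^*<\epsilon$, a set of $n_\theta-\dim\mathcal D$ sensor samples, and a constant $c$, such that the following hold for all $\theta\in U$.

1. On $[0,t^*]$, we have $|a(t)|<\epsilon$ and $|x(t)-\bar x(\theta)|<\epsilon$.
2. From the samples, read with a sufficiently small error $\varsigma\geq 0$, an adversary who knows $U$ obtains an $n_s$-dimensional manifold within distance $c\varsigma$ of $\bar x_c(\theta)$. □

It remains to bound $n_s$ over all controllers. We do this by describing the plant and the controller as maps on formal signals.

### A. Exponential signals

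A *signal* is a formal series $\mathbf u=\sum_{j\ge0}u_jz^j$. We think of $z$ as $e^{\sigma t}$, so time differentiation becomes $\sigma D$ with $D=z\,d/dz$. Analytic functions are applied to signals by Taylor expansion at the constant term.

Every map between signals below is *triangular*: coefficient $j$ of the image depends analytically on coefficients $0,\dots,j$ of the argument. Derivatives and Lie brackets can therefore be computed on finite-dimensional truncations.

**Lemma 1.** Let $F$ be analytic with $F(q_0,\bar y)=0$, and let $\sigma$ exceed the spectral radius of $\partial_qF(q_0,\bar y)$. For each signal $\mathbf v$ with constant term $\bar y$, the equation $\sigma D\mathbf q=F(\mathbf q,\mathbf v)$ has a unique solution with constant term $q_0$. Moreover:

1. Suppose that all $F(\cdot,v)$ are tangent to an analytic submanifold through $q_0$. Then $H(\mathbf q)=0$ for every analytic $H$ that vanishes on this submanifold.
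2. Suppose that $H$ is analytic and $H(\mathbf q,\mathbf v)=0$ for all $\mathbf v$. Then, for all constant inputs, $H(\cdot,v)$ and its iterated Lie derivatives along the fields $F(\cdot,v')$ vanish at $q_0$. □

From now on, fix $\theta_0$ and write $\xi_0=\bar x_c(\theta_0)$, $\bar u=\bar u(\theta_0)$ and $\bar y=\bar y(\theta_0)$. Input signals $\mathbf v$ always have constant term $\bar y$. We call $\sigma$ *large* if it exceeds the moduli of the eigenvalues of the plant and controller Jacobians near the rest point, and the moduli of the zeros of the finitely many transfer determinants used in the argument at hand.

**The controller map.** Put

$$A_c(\xi)=\partial_{x_c}f_c(\xi,\bar y),\qquad \mathcal C=\{\xi: f_c(\xi,\bar y)=0\}.$$

The set $\mathcal C$ need not be a manifold. For $\xi$ near $\xi_0$, define the signal $\mathbf x_c$ with constant term $\xi$ by solving the coefficients $j\ge1$ of $\sigma D\mathbf x_c=f_c(\mathbf x_c,\mathbf v)$. The equation for coefficient zero also holds exactly when $\xi\in\mathcal C$. Set

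$$\Gamma(\xi,\mathbf v)=\kappa(\mathbf x_c,\mathbf v).$$

For large $\sigma$, this map has two properties.

**(C1)** Use only $m$ input channels whose minor of $W_c$ is not identically zero. Then $\Gamma(\xi_0,\cdot)$ is a bijection onto the signals with constant term $\bar u$, and its derivative is invertible.

Indeed, coefficient $j\geq1$ of $\Gamma$ equals $W_c(j\sigma)v_j$ plus a function of earlier coefficients.

**(C2)** If $A_c(\xi_0)\eta=0$ and $\partial_\xi\Gamma(\xi_0,\mathbf v)\eta=0$ for all $\mathbf v$, then $\eta=0$.

To see this, apply Lemma 1(2) to the controller together with its variational equation, at the equilibrium $(\xi_0,\eta)$, with the variation of $u$ as output. It shows that $\eta$ is annihilated by all the differentials in Assumption 2(2).

**The plant map.** For $u_0$ near $\bar u$ and $\theta$ near $\theta_0$, solve $\sigma D\mathbf x_p=f_p(\mathbf x_p,\mathbf u,\theta)$ with constant term $\pi(u_0,\theta)$. Set

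$$P(\mathbf u,\theta)=h^\circ(\mathbf x_p,\theta).$$

The derivative $\partial_{\mathbf u}P$ is triangular, with diagonal blocks $W_p(j\sigma)$ evaluated at $(u_0,\theta)$. For a direction $w\in\mathbb R^{n_\theta}$, define

$$X^\sigma_{\theta,w}(\mathbf u)=-(\partial_{\mathbf u}P)^{-1}\partial_\theta P\,w,\qquad \chi_{\theta,w}(u)=-(\partial_up)^{-1}\partial_\theta p\,w.\tag{6}$$

The field $X^\sigma_{\theta,w}$ is the change of actuator signal that masks the parameter change $w$. The field $\chi_{\theta,w}$ is its static counterpart. Both depend only on the plant.

### B. Slow signals

The controller will constrain $X^\sigma$ for large $\sigma$. The next lemma carries those constraints to $\sigma=0$.

Give $D^r\mathbf u$ the weight $r$. A *differential polynomial of weight $j$* is a polynomial in $D\mathbf u,D^2\mathbf u,\dots$, with coefficients analytic in $\mathbf u$, all of whose monomials have weight $j$.

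**Lemma 2.** Each coefficient of $X^\sigma_{\theta,w}$ is a quotient of polynomials in $\sigma$, with coefficients analytic in finitely many $u_j$. The denominator does not vanish at $\sigma=0$. The Taylor expansion at $\sigma=0$ is

$$X^\sigma_{\theta,w}(\mathbf u)=\chi_{\theta,w}(\mathbf u)+\sum_{j\ge1}\sigma^jX_j(\mathbf u),\tag{7}$$

where $X_j$ is a differential polynomial of weight $j$. □

The class of quotients in Lemma 2 is closed under sums, products and derivatives with respect to the $u_j$. An expression built in this way that vanishes at a given signal for all large $\sigma$ therefore vanishes there identically in $\sigma$.

## VI. Main result

Section VI-A shows that the static fields of hidden directions generate a finite-dimensional Lie algebra. Section VI-B shows that, with one actuator, these static fields account for the entire secret. Section VI-C combines the two statements.

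### A. Hidden directions generate a Lie group

The hypothesis $w\in\mathcal D(\theta)$ says that one particular controller state can mask $w$. The key lemma shows that *every* nearby equilibrium of the controller can mask it, by moving to another equilibrium. Masking operations can then be composed.

**Lemma 3.** Let Assumptions 1 and 2 hold. There is an open dense set $\Theta_0\subset\Theta$ with the following property. Each $\theta_0\in\Theta_0$ has a neighbourhood $\mathcal L$ in its leaf such that, for all $\theta\in\mathcal L$ and $w\in\mathcal D(\theta)$, there is an analytic vector field $V=V_{\theta,w}$, defined on a fixed neighbourhood of $\xi_0$, for which:

1. $V(\bar x_c(\theta))=\partial_\theta\bar x_c(\theta)w$;
2. $A_c(\xi)V(\xi)=\Lambda(\xi)f_c(\xi,\bar y)$ for an analytic matrix $\Lambda$, so the flow of $V$ preserves $\mathcal C$;
3. for all $\xi\in\mathcal C$, all $\mathbf v$ and large $\sigma$, with $\Gamma=\Gamma(\xi,\mathbf v)$,

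$$\partial_{\mathbf u}P(\Gamma,\theta)\,\partial_\xi\Gamma\,V(\xi)+\partial_\theta P(\Gamma,\theta)\,w=0.\qquad\square\tag{8}$$

On any fixed truncation, $\partial_{\mathbf u}P$ is invertible for $\xi$ near $\xi_0$. Equation (8) then reads $\partial_\xi\Gamma\,V=X^\sigma\circ\Gamma$ on $\mathcal C$. Take finitely many such pairs $(V_i,X^\sigma_i)$, regarded as derivations, and an analytic function $\psi$ on the truncation. Then

$$V_1\cdots V_l(\psi\circ\Gamma)=(X^\sigma_1\cdots X^\sigma_l\psi)\circ\Gamma\qquad\text{on }\mathcal C\text{ near }\xi_0.\tag{9}$$

This follows by induction on $l$. By Lemma 3(2), functions that agree on $\mathcal C$ have $V_i$-derivatives that agree on $\mathcal C$.

**Proposition 3.** Let $\theta_0\in\Theta_0$. The fields $\chi_{\theta,w}$, with $\theta\in\mathcal L$ and $w\in\mathcal D(\theta)$, generate a Lie algebra $\mathfrak g$ of dimension at most $n_c$. □

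*Proof.* Let $\ell$ be a linear combination of iterated brackets in finitely many symbols $(\theta,w)$. Write $\ell(V)$, $\ell(X^\sigma)$ and $\ell(\chi)$ for its three evaluations. We claim that

$$\ell(V)(\xi_0)=0\quad\Longrightarrow\quad\ell(\chi)\equiv0.\tag{10}$$

Suppose that $\ell(V)(\xi_0)=0$. By (9), for large $\sigma$,

$$\ell(X^\sigma)(\Gamma(\xi_0,\mathbf v))=\partial_\xi\Gamma(\xi_0,\mathbf v)\,\ell(V)(\xi_0)=0.$$

By (C1), $\ell(X^\sigma)$ vanishes at every signal with constant term $\bar u$. By Lemma 2, this remains true at $\sigma=0$, where $\ell(X^0)(\mathbf u)=\ell(\chi)(\mathbf u)$. Taking $\mathbf u=\bar u+bz$ for all $b\in\mathbb R^m$ shows that $\ell(\chi)$ has zero Taylor series at $\bar u$. This proves (10).

Any $n_c+1$ vectors $\ell_i(V)(\xi_0)$ are linearly dependent. By (10), so are any $n_c+1$ fields $\ell_i(\chi)$. ∎

### B. With one actuator, the secret is static

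Proposition 3 does not yet bound $n_s$. A hidden parameter might leave the static characteristic unchanged, as a time constant does. We now exclude this for $m=1$.

For a triangular vector field $Y$ on signals, define its formal flow by

$$T_Y(\mathbf u)=\sum_{i\ge0}\frac{\tau^i}{i!}\,Y^i\mathbf u,$$

where $Y^i\mathbf u$ is the $i$-th Lie derivative of the coordinate functions. Put $N=2n_c$. For positive integers $n_1,\dots,n_{2N+2}$, define

$$\Delta_Y=\det\Big[\;D^rz^{n_l}\;\Big|\;D^r\big(\partial_{\mathbf u}T_Y(\mathbf u)\,z^{n_l}\big)\;\Big]\in\mathbb R[[\tau,z]].\tag{11}$$

The rows are indexed by $l=1,\dots,2N+2$. In each of the two blocks, the columns are indexed by $r=0,\dots,N$.

**Lemma 4.** Let $m=1$, $\theta_0\in\Theta_0$, $w\in\mathcal D(\theta_0)$ and $X=X^\sigma_{\theta_0,w}$. For large $\sigma$, we have $\Delta_X=0$ for all $n_l$ and all $\mathbf u$ with constant term $\bar u$. □

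The reason is that $\mathbf u$ and $T_X(\mathbf u)$ come from two copies of the controller with a common input. They must therefore satisfy a differential relation whose order does not grow with the power of $\tau$.

**Proposition 4.** Let $m=1$, $\theta_0\in\Theta_0$ and $w\in\mathcal D(\theta_0)$. Then $\chi_{\theta_0,w}\equiv0$ if and only if $\partial_\theta\bar x_c(\theta_0)w=0$. □

*Proof.* The "if" part follows from Lemma 3(1) and (10). For the converse, let $\chi_{\theta_0,w}\equiv0$. We show that all $X_j$ in (7) vanish. Otherwise, let $Y=X_j$ be the first nonzero term, so that $j\ge1$.

*Step 1: the slow limit.* By Lemmas 2 and 4, $\Delta_X=0$ identically in $\sigma$. We have $X=\sigma^j(Y+O(\sigma))$. Hence the coefficient of $\tau^i$ in $\Delta_X$ is $\sigma^{ji}$ times the coefficient of $\tau^i$ in $\Delta_Y$, plus higher powers of $\sigma$. It follows that $\Delta_Y=0$.

*Step 2: the top derivative.* Since $Y$ is nonzero and has positive weight, the highest derivative on which it depends is $D^k\mathbf u$ for some $k\ge1$. Put $b=\partial Y/\partial(D^k\mathbf u)$.

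We can choose $\mathbf u$, with constant term $\bar u$, so that $b(\mathbf u)\ne0$ in $\mathbb R[[z]]$. Indeed, consider $\mathbf u=\bar u+\sum_{i=1}^{k+1}u_iz^i$ with small $u_i$. By Vandermonde's determinant, the values of $(\mathbf u,D\mathbf u,\dots,D^k\mathbf u)$ at $z=1$ fill a neighbourhood of $(\bar u,0,\dots,0)$. The function $b$ does not vanish on all of it.

On a differential polynomial $F$, the derivation $Y$ acts by

$$YF=\sum_r\frac{\partial F}{\partial(D^r\mathbf u)}\,D^rY.$$

Since $k\ge1$, induction shows that $Y^i\mathbf u$ has order at most $ki$, and that its derivative with respect to $D^{ki}\mathbf u$ is $b^i$. Therefore

$$z^{-n}D^r\big(\partial_{\mathbf u}(Y^i\mathbf u)\,z^n\big)=b^i\,n^{ki+r}+\text{lower powers of }n,\tag{12}$$

which is a polynomial in $n$ over $\mathbb R[[z]]$.

*Step 3: the high-frequency limit.* Divide row $l$ of $\Delta_Y$ by $z^{n_l}$. The coefficient of $\tau^i$ becomes a polynomial in $n_1,\dots,n_{2N+2}$. It vanishes at all positive integers, so it is zero. By (12), its homogeneous part of degree $ki+N(N+1)$ is $b^i$ times the coefficient of $\tau^i$ in

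$$\det\big[\;n_l^r\;\big|\;n_l^r\,e^{\tau n_l^k}\;\big].$$

The ring $\mathbb R[[z]]$ has no zero divisors, so this determinant vanishes for all real $n_l$ and $\tau$. This contradicts the linear independence of the functions $s^r$ and $s^re^{s^k}$, for $0\le r\le N$.

Thus all $X_j$ vanish, and $X^\sigma=0$ by Lemma 2. Equation (8) now gives $\partial_\xi\Gamma(\xi_0,\mathbf v)V(\xi_0)=0$ for all $\mathbf v$. By Lemma 3(2), $A_c(\xi_0)V(\xi_0)=0$. Property (C2) and Lemma 3(1) yield $\partial_\theta\bar x_c(\theta_0)w=V(\xi_0)=0$. ∎

### C. The limit of controller confidentiality

Shrink $\Theta_0$, keeping it open and dense, so that $n_s$ is locally constant on it.

**Theorem 1.** Let the analytic loop (1), (2) satisfy Assumptions 1–3, and let $\theta_0\in\Theta_0$.

1. *(Symmetry.)* There is a local Lie group $G$ of actuator transformations, with $\dim G\le n_c$, such that for every $\theta$ near $\theta_0$ on its leaf,
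$$p(g_\theta(u),\theta)=p(u,\theta_0)\quad\text{for some }g_\theta\in G\text{ and all }u\text{ near }\bar u.\tag{13}$$
2. *(One actuator.)* If $m=1$, then
$$n_s(\theta_0)=\dim\{\chi_{\theta_0,w}:w\in\mathcal D(\theta_0)\}\le3.$$
Near any input value that is not fixed by $G$, the group acts by Möbius maps in a suitable analytic coordinate.
3. *(Attack.)* For scenarios near $\theta_0$, one probe achieves Objective 2 with any prescribed tolerance, and it confines $\bar x_c(\theta)$ to a manifold of dimension $n_s$. No attack confines it to a set of lower dimension.

Among loops satisfying the assumptions, $n_s=3$ occurs with $m=1$, and $n_s$ is unbounded with $m=2$. □

*Proof.* Let $G$ be the local group generated by the algebra $\mathfrak g$ of Proposition 3. Join $\theta_0$ to $\theta$ by a short path $\theta(\tau)$ in $\mathcal L$. Let $g_\tau\in G$ be the flow of the time-varying field $\chi_{\theta(\tau),\dot\theta(\tau)}\in\mathfrak g$. By (6), $p(g_\tau(u),\theta(\tau))$ does not depend on $\tau$. This proves (13).

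For $m=1$, Proposition 4 shows that the linear maps $w\mapsto\partial_\theta\bar x_c(\theta_0)w$ and $w\mapsto\chi_{\theta_0,w}$ have the same kernel on $\mathcal D(\theta_0)$. They therefore have the same rank. The second map takes values in $\mathfrak g$, so (K2) gives item 2.

Item 3 follows from Proposition 2 and the indistinguishability of scenarios on a leaf. The last statement follows from Proposition 1 and Remark 1. ∎

**Remark 3.** If the closed-loop linearisation is Hurwitz, then $n_s\le m$ is elementary. A hidden direction $w$ that also fixes $\bar u$ gives the null vector $(0,\partial_\theta\bar x_c\,w)$ of that linearisation. Item 2 has its force for adaptive loops, whose continua of equilibria with a common output make them undetectable in the sense of [2]. Item 1 is informative in both cases. □

Item 1 is a test on the plant alone. For example, let $\theta$ be scalar and $p(u,\theta)=u+\theta u^3$. The fields $-u^3/(1+3\theta u^2)$ are linearly independent for distinct $\theta$. Hence $\mathcal D=0$ on $\Theta_0$ for every controller satisfying Assumption 2.

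The defence suggested in [2] is to introduce uncertainty that is known only to the operator. For a constant key, we can give its exact worst-case value.

**Corollary 1 (Stored keys).** Let $m=1$ and let Assumption 1 hold. Suppose that $x_c=(x_k,\xi)$, with $x_k\in\mathbb R^{n_k}$ and $\dot x_k=0$. Suppose that, for each fixed key $x_k$, the remaining controller satisfies Assumption 2. Then $n_s\le n_k+3$ on an open dense set, and this bound is attained. □

*Proof.* Work on an open dense set where $\partial_\theta\bar x_k$, $\mathcal D$, $\mathcal D'=\mathcal D\cap\ker\partial_\theta\bar x_k$ and $\partial_\theta\bar x_c\,\mathcal D'$ have locally constant ranks. The hidden directions of the family restricted to a level set of $\bar x_k$ form $\mathcal D'$. Theorem 1 gives $\dim(\partial_\theta\bar x_c\,\mathcal D')\le3$ on a dense subset of each level set, and hence throughout. Since $\dim\mathcal D/\mathcal D'\le n_k$, the bound follows.

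For equality, use Proposition 1 with the Möbius group and $\bar\nu=0$. Pass the plant input through $u\mapsto u+\sum_{i=1}^{n_k}c_iu^{i+2}$, where $c$ is part of the scenario. Let the controller store $x_k=c$ and apply the inverse map. The responses do not depend on $(c,g)$. ∎

**Corollary 2 (Linear plants).** Let $m=1$, let Assumptions 1 and 2 hold, and let $f_p$ and $h^\circ$ be affine in $(x_p,u)$. Along each leaf in $\Theta_0$, the transfer function $W_p(s)$ changes only by a factor independent of $s$. Moreover, $n_s\le2$. □

*Proof.* Let $w$ be a hidden direction and put $H(s)=\partial_\theta W_p(s)w/W_p(s)$. Then $\partial_{\mathbf u}T_X\,z^n=e^{-\tau H(n\sigma)}z^n$. Lemma 4 gives

$$\det\big[\;s_l^r\;\big|\;s_l^re^{-\tau H(s_l)}\;\big]=0$$

whenever all $s_l$ are positive multiples of $\sigma$. Each coefficient in $\tau$ is rational in the $s_l$, so the identity holds for all $s_l$. The functions $s^r$ and $s^re^{-H(s)}$ are thus linearly dependent, and $e^{-H}$ is rational. The rational function $H$ then has no pole, finite or infinite, and so it is constant.

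Finally, each $\chi_{\theta,w}$ is affine in $u$. Theorem 1(2) gives $n_s\le2$. ∎

In particular, no adaptive regulator satisfying Assumption 2 can hide the parameter of the textbook plant $\dot y=\theta y+u$ on an interval of nonzero values.

**Remark 4.** Assumption 1 cannot simply be dropped. Take the controller

$$\dot\xi_i=y^i\quad(i=1,\dots,n),\qquad u=\varphi(\xi,y)=y+\sum_{i=1}^n\xi_iy^{i+1},$$

which satisfies Assumption 2. Let $\psi(\zeta,\cdot)$ be the local inverse of $\varphi(\zeta,\cdot)$. Take the plant

$$\dot\zeta_i=\psi(\zeta,u)^i,\qquad \dot x_0=-2x_0+\psi(\zeta,u),\qquad h=x_0.$$

Start from the rest state $\zeta=\xi=\theta$, $x_0=0$. Every probe preserves $\zeta=\xi$ and gives $\dot x_0=-2x_0+v$. Hence $n_s=n$ with one actuator. This plant has $n$ poles at the origin and carries its own copy of the controller. □

## VII. Conclusion and future work

For analytic loops at generic equilibria, under Assumptions 1 and 2, a lasting controller secret requires a Lie group acting on the plant's static characteristic. With one actuator, this limits the secret to three coordinates, plus one for each stored key coordinate. The rest is exposed by an arbitrarily small probe. When the uncertainty is a transitive group acting at the actuators, the regulator (5) hides all of it, and a second actuator removes the limit.

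Our results are local and concern exact indistinguishability. The constant in Proposition 2 may be large for small probes, so approximate confidentiality under noise needs a separate analysis. Periodic regimes, plants with integrators, and a converse for uncertainty that enters dynamically also remain open.

## Appendix

### A. Proof of Proposition 1

*Gains.* Choose a strictly proper linear controller $(A_\zeta,B_\zeta,C_\zeta)$ that stabilises the linearised plant. After a small perturbation, it is controllable and observable and $A_\zeta$ is invertible. Stability persists with a small feedthrough $\mu\ne0$.

Let $S$ be the dc gain of this linear loop from an additive input disturbance $d$ to $e$. A steady state with $e=0$ has $\zeta=0$, and then $d=0$ by Assumption 1. Hence $S$ is invertible. In the basis $Z_i$, set

$$\Omega_i(\zeta,e)=-\epsilon\,(\Xi^\top S^{-1}e)_i+e_1^{\,i+1},\qquad i=1,\dots,n_g .$$

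These functions of $e$ are linearly independent, so the values of $\Omega$ span the Lie algebra.

*Concealment.* The equations for $(x_p,\zeta,E)$ and their initial state $(\bar x_p,0,\mathrm{id})$ do not involve $g$. This proves item 2.

*Stability.* Write $E=\exp\sum_i\alpha_iZ_i$. To first order, the plant receives the disturbance $d=\Xi\alpha$, and

$$\dot d=-\epsilon\,\Xi\Xi^\top S^{-1}e.$$

As $\epsilon\to0$, the system in $(x_p,\zeta,d)$ has $m$ eigenvalues equal to $\epsilon$ times those of $-\Xi\Xi^\top$, up to $o(\epsilon)$. Its other eigenvalues tend to those of the stabilised loop. It is therefore Hurwitz for small $\epsilon>0$.

The remaining $n_g-m$ eigenvalues are zero. This number is the dimension of the manifold of equilibria $\{(\bar x_p,0,E):E\cdot\bar\nu=\bar\nu\}$. Item 1 follows from (K3).

*Assumption 2.* The rank conditions are open, so it suffices to check them at $(0,\mathrm{id})$. The values of the accessibility algebra there form a subspace that is invariant under the drift Jacobian $\operatorname{diag}(A_\zeta,0)$. This subspace contains $(B_\zeta e,\Omega(0,e))$ for all $e$. Since $A_\zeta$ is invertible, it contains the two components separately. It is therefore the whole space.

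Next, let the variation $(\delta\zeta,Z)$ be unobservable. The input $e\equiv0$ gives $Z(\bar\nu)+C_\zeta e^{A_\zeta t}\delta\zeta\equiv0$. Differentiating in $t$ shows that $\delta\zeta=0$. At $t=0$, arbitrary small $e$ then give $Z(\bar\nu+\mu e)=0$, so $Z=0$. Finally, $W_c(\infty)=\mu I$ has rank $m$. ∎

### B. Proof of Proposition 2

A *word* is a finite list of constant inputs close to $\bar y(\theta_0)$, with durations of either sign. Let $R_{W,i}(\theta)$ be the value of sensor $i$ after the word $W$. For words of small total absolute duration, these functions are defined, analytic and constant on leaves.

Their Taylor coefficients in the durations include the functions in $\mathcal O$ for these inputs. By analyticity in the inputs, their differentials at $\theta_0$ span the annihilator of $\mathcal D(\theta_0)$. Choose $n=n_\theta-\dim\mathcal D$ of them with independent differentials, using arbitrarily short words $W_1,\dots,W_n$.

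Apply the concatenation $W_1W_1^{-1}W_2W_2^{-1}\cdots W_n$, and sample after each $W_j$. Here $W^{-1}$ reverses the order and the signs of the durations. The resulting sample map $R$ has rank $n$ at $\theta_0$.

Now let all the durations vary independently in a convex set $\sum_i|t_i|<t_0$ on which the solutions exist and which contains the chosen durations. Some $n\times n$ minor of $\partial_\theta R(\theta_0)$ is a nonzero analytic function on this set. It is therefore nonzero for some arbitrarily small *positive* durations. This gives the probe, and item 1 follows by continuity.

Choose coordinates $\theta=(\theta',\theta'')$ in which the leaves are the sets $\theta''=\text{const}$. Then $R$ is a local diffeomorphism of $\theta''$. Inverting it on the measured samples gives $\hat\theta''$ with $|\hat\theta''-\theta''|=O(\varsigma)$. The required manifold is $\{\bar x_c(\theta',\hat\theta'')\}$, with $\theta'$ free. ∎

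### C. Proof of Lemma 1

Coefficient $j\ge1$ of the equation determines $(j\sigma I-\partial_qF(q_0,\bar y))q_j$ from $v_j$ and earlier coefficients. This gives existence and uniqueness. For item 1, solve the restricted system on the submanifold, whose eigenvalues are among the original ones, and use uniqueness.

For item 2, let $\mathcal I$ be the set of analytic functions $H(q,v)$ such that $H(\mathbf q,\mathbf v)=0$ for all $\mathbf v$. Let $H\in\mathcal I$, and vary channel $i$ of $\mathbf v$ by $z^n$. The variation of $\mathbf q$ is $z^n\mathbf r_n$, where

$$\big(n\sigma+\sigma D-\partial_qF(\mathbf q,\mathbf v)\big)\mathbf r_n=\partial_{v_i}F(\mathbf q,\mathbf v).$$

Each coefficient of $\mathbf r_n$ tends to zero as $n\to\infty$. Since $\partial_qH\,\mathbf r_n+\partial_{v_i}H=0$ along $(\mathbf q,\mathbf v)$, we obtain $\partial_{v_i}H\in\mathcal I$.

All $v$-derivatives of $H$ therefore lie in $\mathcal I$. Taylor expansion about $\mathbf v$ gives $\partial_v^\alpha H(\mathbf q,\bar y)=0$ for every multi-index $\alpha$. By analyticity, $H(\mathbf q,v)=0$ for every constant $v$. Applying $\sigma D$ to this identity shows that

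$$(q,v')\mapsto\partial_qH(q,v)F(q,v')$$

belongs to $\mathcal I$. Iterate this argument and take constant terms. ∎

### D. Proof of Lemma 2

Computing $P$ and $(\partial_{\mathbf u}P)^{-1}$ coefficient by coefficient involves only polynomial operations and inversions of $j\sigma I-A$ and $W_p(j\sigma)$. Both matrices are invertible at $\sigma=0$. This proves the first statement.

Expand $\mathbf x_p=\pi(\mathbf u,\theta)+\sum_{j\ge1}\sigma^j\pi_j$, and put $\pi_0=\pi$. Matching powers of $\sigma$ in the plant equation gives

$$\partial_{x_p}f_p(\pi,\mathbf u,\theta)\,\pi_j=D\pi_{j-1}-Q_j.$$

Here $Q_j$ is a polynomial in $\pi_1,\dots,\pi_{j-1}$, with coefficients analytic in $(\mathbf u,\theta)$, and the indices in each monomial sum to $j$. By induction, $\pi_j$ is a differential polynomial of weight $j$. The same is then true of the coefficient of $\sigma^j$ in $P$.

Consequently, $\partial_{\mathbf u}P=\partial_up+\sum_{j\ge1}\sigma^jB_j$, where $B_j$ is a differential operator that raises weight by $j$. Inverting this series by the geometric series proves (7). ∎

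### E. Proof of Lemma 3

Choose local coordinates on $\Theta$ in which $\mathcal D$ is spanned by constant vectors. The assertions are linear in $(V,w,\Lambda)$, so it suffices to treat each of these finitely many vectors $w$.

*Step 1: the sensitivity system.* For $\eta=(\eta_p,\eta_c)$, consider

$$\dot x=f(x,v,\theta),\qquad \dot\eta=\partial_xf\,\eta+\partial_\theta f\,w,\qquad \rho=\partial_{x_p}h^\circ\,\eta_p+\partial_\theta h^\circ\,w.\tag{14}$$

Put $e(\theta)=(\bar x(\theta),\partial_\theta\bar x(\theta)w)$. Since $\partial_\theta\bar y\,w=0$, this point is an equilibrium of (14) for $v=\bar y(\theta)$.

The iterated Lie derivatives of $\rho$ at $e(\theta)$ are numbers $\partial_\theta\phi(\theta)w$ with $\phi\in\mathcal O$, and so they vanish. By (K1), $\rho=0$ on the orbit $\mathcal M_\theta$ of (14) through $e(\theta)$. At every equilibrium, the Jacobian of (14) is block triangular, with the plant and controller Jacobians on its diagonal. Lemma 1 therefore applies for large $\sigma$.

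*Step 2: coordinates on the orbits.* The integer $\dim\mathcal M_\theta$ is bounded and lower semicontinuous in $\theta$. It is thus locally constant on an open dense set. Intersecting these sets over the basis vectors $w$, and taking the union over charts, defines $\Theta_0$.

Fix $\theta_0\in\Theta_0$ and restrict $\theta$ to its leaf, on which $\bar y$ is constant. Choose iterated brackets of the fields in (14) that form a basis of the tangent space of $\mathcal M_{\theta_0}$ at $e(\theta_0)$. Composing their flows from $e(\theta)$ parametrises an open piece of $\mathcal M_\theta$. The parametrisation is analytic in $\theta$ and has a fixed domain.

The projection to $x_c$ maps brackets of (14) to brackets of the controller fields. By Assumption 2(1), it is a submersion on the orbit. We can therefore use coordinates $(\xi,\omega)$ on $\mathcal M_\theta$ with $\xi=x_c$. For $v=\bar y$, the system on $\mathcal M_\theta$ is

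$$\dot\xi=f_c(\xi,\bar y),\qquad\dot\omega=F(\xi,\omega,\theta).$$

*Step 3: $\partial_\omega F$ is invertible at $e(\theta_0)$.* An element of its kernel is a vector $t=(\delta x,\delta\eta)$ that is tangent to $\mathcal M_{\theta_0}$, has $\delta x_c=0$, and is annihilated by the Jacobian of (14). The plant row gives $A\,\delta x_p=0$, so $\delta x=0$. The remaining rows give

$$A_c(\xi_0)\,\delta\eta_c=0,\qquad A\,\delta\eta_p+\partial_uf_p\,\partial_{x_c}\kappa\,\delta\eta_c=0.\tag{15}$$

Consider (14) together with its own variational equation. This system is tangent to the tangent bundle of $\mathcal M_{\theta_0}$, on which $d\rho=0$. It has the equilibrium $(e(\theta_0),t)$.

In the corresponding signal solution, $\delta\mathbf x=0$ by uniqueness. Hence $\delta\boldsymbol\eta$ solves the homogeneous variational equation of (3). Lemma 1(1) gives

$$0=d\rho=\partial_{\mathbf u}P(\Gamma,\theta_0)\,\partial_\xi\Gamma(\xi_0,\mathbf v)\,\delta\eta_c\qquad\text{for all }\mathbf v.$$

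For large $\sigma$, the map $\partial_{\mathbf u}P$ is invertible. Property (C2) then gives $\delta\eta_c=0$, and (15) gives $\delta\eta_p=0$. Thus $t=0$.

*Step 4: the vector field.* By the implicit function theorem, $F(\xi,\omega,\theta)=0$ has a unique local analytic solution $\omega(\xi,\theta)$ near $(\xi_0,\theta_0)$. Let $s(\xi)\in\mathcal M_\theta$ be the corresponding point, and let $V(\xi)$ be its $\eta_c$-component. Uniqueness gives $s(\bar x_c(\theta))=e(\theta)$, which proves item 1.

At $s(\xi)$, the field (14) with $v=\bar y$ has coordinates $(f_c(\xi,\bar y),0)$. Its $\eta_c$-component is $A_c(\xi)V(\xi)$. This gives the identity in item 2, with $\Lambda=\partial\eta_c/\partial\xi$ computed in the coordinates $(\xi,\omega)$. Along the flow of $V$, the vector $f_c(\xi,\bar y)$ then satisfies a linear homogeneous equation. Hence $\mathcal C$ is preserved.

Finally, let $\xi\in\mathcal C$. Then $s(\xi)$ is an equilibrium of (14), and its $x_p$-component is $\pi(\kappa(\xi,\bar y),\theta)$. By uniqueness, the signal solution from $s(\xi)$ consists of the signals that define $\Gamma$ and $P$, together with

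$$\boldsymbol\eta_c=\partial_\xi\mathbf x_c\,V,\qquad \boldsymbol\eta_p=\partial_{\mathbf u}\mathbf x_p\,\partial_\xi\Gamma\,V+\partial_\theta\mathbf x_p\,w.$$

Lemma 1(1) gives $\rho=0$ along this solution, which is (8). ∎

### F. Proof of Lemma 4

Let $\xi(\tau)$ be the integral curve of $V_{\theta_0,w}$ through $\xi_0$. By (9), as series in $\tau$,

$$T_X(\Gamma(\xi_0,\mathbf v))=\Gamma(\xi(\tau),\mathbf v)\qquad\text{for all }\mathbf v.\tag{16}$$

By (C1), we can use a single input channel to write $\mathbf u=\Gamma(\xi_0,\mathbf v)$. For each $l$, we can also choose a scalar variation $\boldsymbol\nu_l$ of this channel, with zero constant term, such that $\partial_{\mathbf v}\Gamma(\xi_0,\mathbf v)\boldsymbol\nu_l=z^{n_l}$. Differentiating (16) gives

$$\partial_{\mathbf u}T_X(\mathbf u)z^{n_l}=\partial_{\mathbf v}\Gamma(\xi(\tau),\mathbf v)\boldsymbol\nu_l.$$

The two signals in row $l$ of (11) are therefore the outputs of two variational controllers with the same input $\boldsymbol\nu_l$. Each has the form

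$$\sigma D\,\delta\mathbf x_c=\partial_{x_c}f_c\,\delta\mathbf x_c+\partial_vf_c\,\boldsymbol\nu_l,\qquad \delta\mathbf u=\partial_{x_c}\kappa\,\delta\mathbf x_c+\partial_v\kappa\,\boldsymbol\nu_l,$$

with coefficients in $\mathbb R[[\tau,z]]$ that do not depend on $l$.

Apply $D$ to the outputs up to $N$ times, and eliminate $D\,\delta\mathbf x_c$ at each step. Every entry of row $l$ becomes a linear combination of the $2n_c$ components of the two variational states and of $\boldsymbol\nu_l,\dots,D^N\boldsymbol\nu_l$. The coefficients of these combinations do not depend on $l$.

The matrix in (11) has size $2N+2$, and it thus factors over $\mathbb R[[\tau,z]]$ through dimension $2n_c+N+1=2N+1$. Its determinant is zero. ∎

## References

[1] D. Umsonst and H. Sandberg, "On the confidentiality of controller states under sensor attacks," *Automatica*, vol. 123, 2021.

[2] M. S. Chong, "Controller confidentiality for nonlinear systems under sensor attacks," arXiv:2202.00664, 2022.

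[3] H. Shim and A. R. Teel, "Asymptotic controllability and observability imply semiglobal practical asymptotic stabilizability by sampled-data output feedback," *Automatica*, vol. 39, 2003.

[4] O. Shoval, U. Alon, and E. Sontag, "Symmetry invariance for adapting biological systems," *SIAM J. Appl. Dyn. Syst.*, vol. 10, 2011.

[5] O. Karin, A. Swisa, B. Glaser, Y. Dor, and U. Alon, "Dynamical compensation in physiological circuits," *Mol. Syst. Biol.*, vol. 12, 2016.

[6] E. D. Sontag, "Dynamic compensation, parameter identifiability, and equivariances," *PLoS Comput. Biol.*, vol. 13, 2017.

[7] A. F. Villaverde and J. R. Banga, "Dynamical compensation and structural identifiability: analysis, implications, and reconciliation," arXiv:1703.08415, 2017.

[8] A. Sultangazin and P. Tabuada, "Symmetries and isomorphisms for privacy in control over the cloud," *IEEE Trans. Autom. Control*, vol. 66, 2021.

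[9] R. Alisic and S. Amin, "How sensor attacks transfer across Lie groups," arXiv:2604.03461, 2026.

[10] W. J. Rugh, *Nonlinear System Theory: The Volterra/Wiener Approach*. Johns Hopkins University Press, 1981.

[11] R. L. Anderson and N. H. Ibragimov, *Lie–Bäcklund Transformations in Applications*. SIAM, 1979.

[12] W. Respondek and I. A. Tall, "Nonlinearizable single-input control systems do not admit stationary symmetries," *Syst. Control Lett.*, vol. 46, 2002.

[13] H. J. Sussmann, "Single-input observability of continuous-time systems," *Math. Syst. Theory*, vol. 12, 1979.

[14] P. Martin, P. Rouchon, and J. Rudolph, "Invariant tracking," *ESAIM Control Optim. Calc. Var.*, vol. 10, 2004.

[15] E. J. Davison, "Multivariable tuning regulators: the feedforward and robust control of a general servomechanism problem," *IEEE Trans. Autom. Control*, vol. 21, 1976.

[16] T. Nagano, "Linear differential systems with singularities and an application to transitive Lie algebras," *J. Math. Soc. Japan*, vol. 18, 1966.

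[17] P. J. Olver, *Equivalence, Invariants, and Symmetry*. Cambridge University Press, 1995.

[18] J. Prüss, G. Simonett, and R. Zacher, "On convergence of solutions to equilibria for quasilinear parabolic problems," *J. Differential Equations*, vol. 246, 2009.

[19] R. Hermann and A. J. Krener, "Nonlinear controllability and observability," *IEEE Trans. Autom. Control*, vol. 22, 1977.
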